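\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\head}{\mathrm{head}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\Large Nearest Neighbor Sparsification for Facility Location\\ with No Loss in the Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large facility location problems are often solved from the nearest neighbors of each item alone. For $m$ items, $n$ candidates and a budget of $k$, Lindgren, Wu and Dimakis showed that $O(\frac{n}{\varepsilon k}\log\frac{m}{\varepsilon k})$ neighbors per item give a $1-1/e-\varepsilon$ approximation. We remove $\varepsilon$ from both the guarantee and the sparsity. Our polynomial time algorithm reads an average of $O(\frac nk\sqrt{\log\frac{en}{k}}\,\log\frac{em}{k})$ neighbors per item and attains the full ratio $1-1/e$ on every nonnegative benefit matrix. It pays for the unread entries with a new rounding theorem, which beats $1-1/e$ by $\Omega(\sqrt{k/m}/\log\frac{em}{k})$. The algorithm reads lists of unequal length. For lists of equal length we determine the exact worst case loss, both for the optimum of the sparsified problem and for polynomial time algorithms.
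\end{abstract}

\section{Introduction}

An instance of the facility location problem consists of a set $I$ of $m$ rows, a set $V$ of $n$ columns, a nonnegative benefit matrix $C\in\mathbb{R}^{I\times V}$ and a budget $k$. The task is to find a set $A$ of at most $k$ columns that maximizes
\[
F(A)=\sum_{i\in I}\max_{v\in A}C_{iv},\qquad F(\emptyset)=0 .
\]
We write $\OPT$ for the maximum. In data summarization the rows are the data and $A$ is the summary. We assume $k\le\min\{m,n\}$, since otherwise each row can have its best column.

The greedy algorithm attains $(1-1/e)\OPT$ \cite{cfn}, and any larger constant is NP-hard to attain \cite{feige}. Greedy uses all $mn$ benefits. Wei, Iyer and Bilmes \cite{wei} proposed keeping only the $t$ largest entries of each row. Let $F^{(t)}$ be the resulting objective and $O_t$ a maximizer of it. The main theorem of Lindgren, Wu and Dimakis \cite{lwd} is that $F(O_t)\ge\OPT/(1+\alpha)$ once $t$ is of order $\frac{n}{\alpha k}\log\frac{m}{\alpha k}$. As $O_t$ is hard to compute, the theorem is used with an approximate solver. It then gives the ratio $1-1/e-\varepsilon$ with
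\[
t=O\Big(\frac{n}{\varepsilon k}\log\frac{m}{\varepsilon k}\Big).
\]
For coverage problems, Bateni, Esfandiari and Mirrokni \cite{bem} obtain the same ratio with $t=\frac{n}{\varepsilon k}\ln\frac1\varepsilon$, and their argument carries over to facility location. With either bound the whole matrix is read as $\varepsilon\to0$.

\textbf{Our Contributions:} We show that the dependence on $\varepsilon$ disappears when different rows may be read to different depths.
\begin{itemize}
\item We attain the ratio $1-1/e$ in polynomial time from an average of $O(\frac nk\sqrt{\log\frac{en}{k}}\,\log\frac{em}{k})$ nearest neighbors per row (Theorem~\ref{main}). For $m=n$ this is $O(\frac nk\log^{3/2}\frac{en}k)$. The factor $n/k$ cannot be avoided in general.
\item We give a polynomial time $1-1/e+\Omega(\sqrt{k/m}/\log\frac{em}{k})$ approximation for every instance with $m$ rows (Theorem~\ref{rounding}). This is the main technical step. It matches the integrality gap of the linear relaxation up to logarithmic factors.
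\item For a common depth $t$, we find the exact worst case value of $F(O_t)/\OPT$, which closes the logarithmic gap in \cite{lwd} (Theorem~\ref{exact}).
\item For a common depth $t=\beta n/k$, we show that the best polynomial time ratio is $1-e^{-\beta/(1+\beta)}$ unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{greedy}). So with a common depth the factor $1/\varepsilon$ is unavoidable.
\end{itemize}
Our results concern the number of benefits that a polynomial time algorithm reads. The algorithm solves linear and quadratic programs, and we make no claim about its speed in practice.

\section{Related Work}

Lindgren et al.\ \cite{lwd} add to the optimum a small set that meets every neighbor list. They also show that $t=\Omega(\frac{n}{\alpha k})$ is necessary for their guarantee on $O_t$. Bateni et al.\ \cite[Lemma 2.4]{bem} instead replace an $\varepsilon$ fraction of the optimum by uniformly random columns. We use their replacement idea in the last step of our algorithm, and the positive half of Theorem~\ref{exact} is a refinement of their lemma.

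Sampling rows is another standard way to shrink an instance. For maximum coverage it gives the ratio $1-1/e-\varepsilon$ from sketches of size $\tilde O(n/\varepsilon^3)$ \cite{bem} and $\tilde O(n/\varepsilon^2)$ \cite{mv}. Seddighin \cite{seddighin} and Zhang \cite{zhang} recently reached this ratio for influence maximization in nearly linear time for every budget. Bao et al.\ \cite{bao} sparsify general sums of submodular functions. All of these results lose an $\varepsilon$ and have a cost that grows as $\varepsilon\to0$. For fixed $\varepsilon$ and $m\gg k$, the coverage sketches are smaller than the part of the matrix that we read.

Two small gains over $1-1/e$ were known for all instances. One has order $1/k$ \cite{cfn} and the other has order $k/n$ \cite{fns,fss}. Using them to absorb the $\varepsilon$ of \cite{lwd,bem} takes about $\min\{n,(n/k)^2\}$ neighbors per row. We know of no earlier gain of order $\sqrt{k/m}$. The closest analogue is the $1/\sqrt D$ advantage of Barak et al.\ \cite{barak} for odd XOR constraints and triangle-free constraint satisfaction problems of degree $D$. From that work we take the plan of choosing part of the solution at random and fitting the rest to the resulting fluctuations. Our instances have neither odd symmetry nor triangle-freeness, so the analysis is different. The concave function given by Poisson rounding of a coverage objective appears in \cite{dry}.

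\section{Guarantees for Variable-Depth Sparsification}

Each row $i$ comes with an ordering of the columns by decreasing benefit, with ties broken arbitrarily. Let $c_{i1}\ge\dots\ge c_{in}$ be the sorted benefits and $N_{ir}$ the set of the first $r$ columns. For $r>n$ put $c_{ir}=0$ and $N_{ir}=V$. To \emph{read row $i$ to depth $t$} is to learn its first $t$ columns and their benefits, at a cost of $t$ entries. Our algorithm has no other access to $C$.

We call the pair $(i,r)$ a \emph{layer} and give it weight $w_{ir}=c_{ir}-c_{i,r+1}$. Let $\chi_{ir}(A)$ be $1$ if $A$ meets $N_{ir}$ and $0$ otherwise. Then
\[
F(A)=\sum_{i,r}w_{ir}\,\chi_{ir}(A).
\]
Conversely, any nonnegative weights on these layers define a facility location function with $m$ rows. Throughout, $c_0\le 1/100$ is a sufficiently small positive absolute constant and
\[
\gamma=c_0\max\Big\{\frac1k,\ \frac{\sqrt{k/m}}{\ln(em/k)}\Big\}.
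\]

\begin{theorem}\label{main}
There is a randomized polynomial time algorithm that, on every instance, reads the rows to an average depth of
\[
O\Big(\frac nk\,\sqrt{\log\frac{en}{k}}\;\log\frac{em}{k}\Big)
\]
and returns a set $A$ of at most $k$ columns such that, with probability at least $1-1/n$,
\[
F(A)\ge\Big(1-\frac1e+\frac\gamma2\Big)\OPT .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
At depth $t=\beta n/k$, the layers of rank at least $t$ have total weight $B=\sum_i c_{it}$. Spending a $2/\beta$ fraction of the budget on random columns collects $(1-e^{-2})B$. If $B$ exceeds a constant times $\OPT/\beta$, the excess over $(1-1/e)B$ pays for that budget, and we stop reading. Otherwise the deep layers have little weight, so a small sample of rows estimates them well. We double the depth on that sample and repeat. The total sampling error is a small fraction of $\gamma\,\OPT$, and Theorem~\ref{rounding} below recovers it.
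\end{proof}

Writing $\ell$ for a layer, the linear relaxation of the problem is
\[
\LP=\max\Big\{\sum_\ell w_\ell\min\{1,x(N_\ell)\}\ :\ x\in\mathbb{R}_{\ge0}^V,\ x(V)=k\Big\}\ \ge\ \OPT .
\]

\begin{theorem}\label{rounding}
There is a randomized polynomial time algorithm that, given an instance with $m$ rows, returns a set $A$ of at most $k$ columns with $\E F(A)\ge(1-1/e+2\gamma)\LP$.
\end{theorem}

\begin{proof}[Proof Sketch]
Draw half of the solution from an optimal $x$. A typical column serves about $m/k$ rows, so we expect its marginal gain to fluctuate by a relative amount $\sqrt{k/m}$. We draw the other half from a version of $x$ that is tilted toward the columns with larger gains. A tilt has a second order cost, because the favored columns may overlap, so we choose it by a quadratic program. If that program has small value, its optimality conditions give an identity between random vectors. The linear part of the identity bounds the large eigenvalues of the overlap matrix. The quadratic part then bounds the sum of the squared overlaps of triples of columns. With only $m$ rows, this sum cannot be small.
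\end{proof}

The square root is what Theorem~\ref{main} needs. Its sampling error at average depth $\beta n/k$ is about $\sqrt{k/m}/\beta$, so a gain of order $k/m$ would force $\beta$ to be polynomial in $m/k$. The next proposition shows the limits of both theorems.

\begin{proposition}\label{limits}
\leavevmode
\begin{enumerate}
\item[(a)] For $m=4k$ and $n\ge100k$, any algorithm that attains $(1-1/e)\OPT$ with probability $2/3$ needs average depth $\Omega(n/k)$ in the worst case.
\item[(b)] For all $m\ge k\ge4$ there is an instance with
\[
\OPT\le\Big(1-\frac1e+O\Big(\frac1k+\sqrt{\frac km\log\frac{em}k}\Big)\Big)\LP .
\]
\end{enumerate}
\end{proposition}

We do not know whether the logarithms in Theorem~\ref{main} are needed, or what the optimal depth is when $m$ is much larger than $k$.

\section{Guarantees for Fixed-Depth Sparsification}

We now read every row to the same depth $t$, as in \cite{wei,lwd}. The loss of the sparsified optimum is the root of one equation, and it does not depend on $m$.

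\begin{theorem}\label{exact}
Let $k<n$ and let $\varepsilon^*$ be the unique solution in $(0,1-k/n]$ of
\[
\varepsilon^*=\Big(1-\frac{\varepsilon^*k}{n-k}\Big)^t .
\]
Then $F(O_t)\ge F^{(t)}(O_t)\ge(1-\varepsilon^*)\OPT$. For every fixed $t$ and every fixed value of $k/n$, there are instances with $F(O_t)\le(1-\varepsilon^*+o(1))\OPT$ as $n\to\infty$.
\end{theorem}

In particular, $t\ge\frac{n-k}{\varepsilon k}\ln\frac1\varepsilon$ gives the ratio $1-\varepsilon$. As $k/n\to0$ this threshold is sharp, including its leading constant. For polynomial time algorithms the logarithm is not needed, but the factor $1/\varepsilon$ is.

\begin{proposition}\label{greedy}
If $t\ge\beta n/k$, the greedy algorithm on $F^{(t)}$ returns a set $A$ with $F^{(t)}(A)\ge(1-e^{-\beta/(1+\beta)})\OPT$. For fixed $\beta>0$, no deterministic polynomial time algorithm that reads every row to depth at most $\beta n/k$ guarantees a larger constant ratio for $F$, unless $\mathrm{P}=\mathrm{NP}$.
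\end{proposition}

This ratio falls short of $1-1/e$ by $\Theta(1/(1+\beta))$.

\section{Appendix: The Algorithm}

Let $K$ be a large absolute constant and set
\[
L=k\ln\frac{en}k,\qquad
t_0=\Big\lceil\frac nk\max\Big\{2,\ \frac K\gamma\sqrt{\frac Lm}\Big\}\Big\rceil,\qquad
t_j=2^jt_0,\qquad \beta_j=\frac{kt_j}{n}\quad(j\ge0).
\]
We also put $t_{-1}=1$ and $\alpha_{i,-1}=1$ for every row $i$.

\begin{enumerate}
\item Read every row to depth $t_0$. Run greedy on $F^{(t_0)}$ and let $G$ be the value of $F^{(t_0)}$ that it reaches. If $G=0$, return $\emptyset$. Draw independent uniform numbers $u_i\in[0,1)$, one per row.

\item For $j=0,1,2,\dots$, compute $\hat B_j=\sum_i\alpha_{i,j-1}\,c_{i,t_j}$. If $\hat B_j\ge30G/\beta_j$ or $\beta_j\ge10/\gamma$, set $J=j$ and go to Step 3. Otherwise let
\[
\mu_j=\frac{m\beta_0}{2^{j/2}G},\qquad p_{ij}=\min\{1,\mu_jc_{i,t_j}\},\qquad
\alpha_{ij}=\begin{cases}1/p_{ij}&\text{if }u_i<p_{ij},\\0&\text{otherwise,}\end{cases}
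\]
and read each row with $u_i<p_{ij}$ to depth $t_{j+1}$.

\item Form the functions
\[
\hat F_{\head}=\sum_i\sum_{j=-1}^{J-1}\alpha_{ij}\sum_{t_j\le r<t_{j+1}}w_{ir}\chi_{ir},\qquad
\hat F_{\tail}=\sum_i\alpha_{i,J-1}\,c_{i,t_J}\,\chi_{i,t_J}.
\]
Run the algorithm of Theorem~\ref{rounding} on $\hat F_{\head}$ a total of $\lceil\gamma^{-1}\ln(2n)\rceil$ times. Let $A_0$ be the best output, padded to $k$ columns.

\item Consider replacing each column of $A_0$, independently with probability $\theta=2/\beta_J$, by a uniformly random column. By the method of conditional expectations, return an outcome $A$ at which $\hat F_{\head}+\hat F_{\tail}$ is at least its mean.
\end{enumerate}

The probabilities $p_{ij}$ do not increase with $j$, so a row that is dropped once has $\alpha_{ij}=0$ from then on. Hence every step uses only entries that have been read. The conditional expectations in Step 4 are sums over layers of explicit products, so they take polynomial time to compute.

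\section{Appendix: Full Proofs}

\subsection{Proof of Theorem \ref{main}}

We use Theorem~\ref{rounding} and the first half of Proposition~\ref{greedy}, whose proofs below do not depend on this one.

\begin{proof}
Since $\beta_0\ge2$, Proposition~\ref{greedy} gives $\OPT/3\le G\le\OPT$. We may assume $G>0$. The definition of $\gamma$ shows that $t_0$ has the order stated in the theorem. We define $\mu_j$, $p_{ij}$ and $\alpha_{ij}$ for all $j\ge0$, whether or not the algorithm reaches level $j$.

\emph{Concentration.} Let $B_j=\sum_ic_{i,t_j}$. Call a level $j\ge0$ \emph{tame} if $\beta_j<10/\gamma$ and $B_j\le31G/\beta_j$. This property is not random. There are $O(\log 2k)$ tame levels because $\gamma\ge c_0/k$. From $L/(m\beta_0^2)\le\gamma^2/K^2$ we get, for tame $j$,
\begin{equation}\label{variance}
\frac{LB_j}{\mu_j}\le\frac{31\gamma^2G^2}{K^2\,2^{j/2}},\qquad
\frac{L}{\mu_j}=\frac{L}{m\beta_0^2}\cdot\frac{\beta_jG}{2^{j/2}}\le\frac{10\gamma G}{K^2\,2^{j/2}} .
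\end{equation}

Fix a tame $j$ and numbers $0\le a_i\le c_{i,t_j}$. The variables $(\alpha_{ij}-1)a_i$ are independent over $i$, have mean zero, and are at most $1/\mu_j$ in absolute value. Their variances sum to at most $B_j/\mu_j$. By Bernstein's inequality and \eqref{variance}, for any constant $K_1$,
\begin{equation}\label{bernstein}
\Big|\sum_i(\alpha_{ij}-1)a_i\Big|=O\Big(\sqrt{\frac{LB_j}{\mu_j}}+\frac L{\mu_j}\Big)=O\Big(\frac{\gamma G}{K\,2^{j/4}}\Big)
\end{equation}
with probability at least $1-e^{-K_1L}$. The implied constants depend only on $K_1$. With the same probability, the number of rows with $u_i<p_{ij}$ is
\begin{equation}\label{count}
O(\mu_jB_j+L)=O(\mu_jG/\beta_j),
\end{equation}
where we used \eqref{variance} and $\gamma<10/\beta_j$.

We apply \eqref{bernstein} for every tame $j$, every set $A$ with $|A|\le k$, and the three choices
\[
a_i=\sum_{t_j\le r<t_{j+1}}w_{ir}\chi_{ir}(A),\qquad a_i=c_{i,t_{j+1}}\chi_{i,t_{j+1}}(A),\qquad a_i=c_{i,t_{j+1}} .
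\]
There are at most $e^L$ such sets, and $L\ge\max\{k,\ln(en)\}$. So for a large enough $K_1$, all of these bounds and \eqref{count} hold together with probability at least $1-1/(2n)$. Assume that they do. Choose $K$ so that the right side of \eqref{bernstein}, summed over $j\ge0$, is at most $\epsilon:=\gamma G/100$.

\emph{Entries read.} Every level $0\le j<J$ is tame, by induction on $j$. Indeed, the algorithm did not stop at $j$, so $\beta_j<10/\gamma$ and $\hat B_j<30G/\beta_j$. We have $\hat B_0=B_0$, and for $j\ge1$ the tameness of $j-1$ gives $|\hat B_j-B_j|\le\epsilon\le G/\beta_j$. By \eqref{count}, the number of entries read is at most
\[
mt_0+\sum_{0\le j<J}t_{j+1}\cdot O(\mu_jG/\beta_j)=mt_0+\sum_{0\le j<J}O(mt_02^{-j/2})=O(mt_0).
\]
We abort any run that would exceed this bound, so the bound holds on every run.

\emph{Value.} Let $F_{\head}=\sum_i\sum_{r<t_J}w_{ir}\chi_{ir}$ and $F_{\tail}=\sum_ic_{i,t_J}\chi_{i,t_J}$. Then
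\[
F_{\head}+F_{\tail}\le F\le F_{\head}+B_J .
\]
On sets of size at most $k$, each of $\hat F_{\head}$, $\hat F_{\tail}$ and $\hat B_J$ is within $\epsilon$ of the quantity without the hat.

Let $\rho=1-1/e+\gamma\le0.65$. The function $\hat F_{\head}$ is a facility location function with $m$ rows. One run in Step 3 attains a $\rho+\gamma$ fraction of its optimum in expectation, and never exceeds the optimum. It therefore attains a $\rho$ fraction with probability at least $\gamma$. So with probability at least $1-1/(2n)$,
\[
\hat F_{\head}(A_0)\ge\rho\,(\OPT-\hat B_J-2\epsilon).
\]

In Step 4, a layer met by $A_0$ is still met with probability at least $1-\theta$. If $t_J\le n$, each set $N_{i,t_J}$ is missed with probability at most $(1-\theta t_J/n)^k\le e^{-2}$. If $t_J>n$, then $\hat B_J=0$. In both cases
\begin{align*}
F(A)&\ge(1-\theta)\hat F_{\head}(A_0)+(1-e^{-2})\hat B_J-2\epsilon\\
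&\ge\rho\,\OPT-\theta\,\OPT+\tfrac15\hat B_J-4\epsilon .
\end{align*}If the algorithm stopped because $\hat B_J\ge30G/\beta_J$, then $\frac15\hat B_J\ge\theta\,\OPT$. Otherwise $\theta\le\gamma/5$. Either way $F(A)\ge(\rho-\gamma/2)\OPT$.
\end{proof}

\subsection{Proof of Theorem \ref{rounding}}

We first set up notation and state the key lemma. The case $\LP=0$ is trivial, so scale the weights to make $\LP=1$. Let $x$ be an optimal solution of the relaxation, discard the columns with $x_v=0$ and the layers of weight zero, and put $y_\ell=x(N_\ell)$. Call a layer \emph{active} if $y_\ell\le2$, and \emph{central} if $1/2\le y_\ell\le2$. For active $\ell$ let $\omega_\ell=w_\ell e^{-y_\ell}$.

Vectors indexed by columns lie in $L^2(x)$, with $\langle f,g\rangle=\sum_vx_vf_vg_v$ and $\|f\|_1=\sum_vx_v|f_v|$. Vectors indexed by active layers lie in $L^2(\omega)$. Define $M:L^2(x)\to L^2(\omega)$ and its adjoint by
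\[
(M\sigma)_\ell=\sum_{v\in N_\ell}x_v\sigma_v,\qquad (M^*f)_v=\sum_{\ell:\,v\in N_\ell}\omega_\ell f_\ell .
\]
Then $M\one=y$. Put $s=M^*\one$. Both $ye^{-y}$ and $y^2e^{-y}$ are at most $\min\{1,y\}$, so
\begin{equation}\label{basic}
\sum_vx_vs_v=\sum_\ell\omega_\ell y_\ell\le1,\qquad \|M\one\|\le1 .
\end{equation}

Let $A$ be the random multiset with $n_v$ copies of $v$, where the $n_v$ are independent Poisson variables with means $x_v/2$. For active $\ell$, let $\xi_\ell=e^{y_\ell/2}$ if $A$ misses $N_\ell$ and $\xi_\ell=0$ otherwise. Thus $0\le\xi_\ell\le e$ and $\E\xi_\ell=1$. Define
\begin{equation}\label{qp}
\Lambda(A)=\max\big\{\langle\xi,M\sigma\rangle-6\|M\sigma\|^2\ :\ \|\sigma\|_\infty\le\tfrac14,\ \langle\sigma,\one\rangle=0\big\}.
\end{equation}
By \eqref{basic}, $0\le\Lambda\le e/4$. Let $\Delta=\E\Lambda+1/k$. The following lemma is proved in the next subsection.

\begin{lemma}\label{key}
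If $\sum_{\ell\text{ central}}w_\ell\ge1/2$, then $\Delta=\Omega\big(\sqrt{k/m}\,/\ln(em/k)\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{rounding}]
Suppose $z\ge0$ has a positive integer total $b$. By \emph{sampling from $z$} we mean drawing $b$ independent columns with distribution $z/b$. Such a sample misses a set $N$ with probability $(1-z(N)/b)^b\le e^{-z(N)}$. The algorithm returns the better of two roundings.

\emph{First rounding.} Sample from $x$. By concavity, layer $\ell$ is met with probability at least $(1-(1-1/k)^k)\min\{1,y_\ell\}$. So the expected value is at least $1-1/e+\Omega(1/k)$. A layer that is not central is met with probability at least $1-e^{-y_\ell}\ge0.78\min\{1,y_\ell\}$. If the central layers have weight less than $1/2$, the other layers supply more than half of $\LP$. The expected value then exceeds $1-1/e+0.07$ and we are done. We may therefore assume the hypothesis of Lemma~\ref{key}.

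\emph{Second rounding.} Draw $A$, and put $\zeta=\frac12-|A|/k$, where $|A|$ counts multiplicities. Then $\E\zeta^2=1/(2k)$. If $|\zeta|>1/4$, return $\emptyset$. Otherwise let $\sigma$ solve \eqref{qp}, and add to $A$ a sample from
\[
z_v=x_v\big(\tfrac12+\zeta+\sigma_v\big).
\]
This vector is nonnegative and has total $k-|A|$, so the result is feasible.

Define
\[
\Phi=\sum_{\ell\text{ inactive}}w_\ell\chi_\ell(A)+\sum_{\ell\text{ active}}(w_\ell-\omega_\ell\xi_\ell).
\]
An inactive layer is met by $A$ with probability at least $1-1/e$, and an active layer contributes $w_\ell(1-e^{-y_\ell})$ in expectation. So $\E\Phi\ge1-1/e$.

Suppose $|\zeta|\le1/4$. For active $\ell$ we have $z(N_\ell)=y_\ell/2+d_\ell$, where $d=\zeta y+M\sigma$ and $|d_\ell|\le1$. Use $e^{-d_\ell}\le1-d_\ell+d_\ell^2$ and $e\|d\|^2\le6\zeta^2+6\|M\sigma\|^2$. Given $A$, the expected value of the output is at least
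\[
\Phi+\langle\xi,d\rangle-e\|d\|^2\ \ge\ \Phi+\zeta\langle\xi,y\rangle-6\zeta^2+\Lambda\ =:\ \Psi .
\]

Suppose instead that $|\zeta|>1/4$. Scaling the multiplicities of $A$ to a feasible point of the relaxation gives $F(A)\le\max\{1,|A|/k\}$. Also $\Phi\le F(A)+\sum_{\ell\text{ active}}w_\ell y_\ell/2\le F(A)+1$. Hence $\Psi\le O(1+|\zeta|)=O(\zeta^2)$ in this case.

So the second rounding has expected value at least $\E\Psi-O(1/k)$. Conditioning on the event that $A$ misses $N_\ell$ shows $\E[\zeta\xi_\ell]=y_\ell/(2k)\ge0$. The expected value is therefore at least
\[
1-1/e+\Delta-O(1/k).
\]
Program \eqref{qp} maximizes a concave quadratic over a polytope. It can be solved within an additive $1/k$ in polynomial time, which preserves this bound.

The better of the two roundings exceeds $1-1/e$ by $\max\{\Omega(1/k),\Delta-O(1/k)\}=\Omega(\Delta)$. Since $\Delta\ge1/k$, Lemma~\ref{key} shows that this is at least $2\gamma$ when $c_0$ is small enough.
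\end{proof}

\subsection{Proof of Lemma \ref{key}}

We use the hypercontractive inequality \cite[Theorem 9.21]{odonnell}: a polynomial $f$ of degree at most two in independent uniform signs satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$. Here and below, $\|\cdot\|_{L^q}$ is the norm of a scalar random variable.

An operator $Q$ on $L^2(x)$ has kernel $Q(v,a)$ if $(Qf)_v=\sum_aQ(v,a)x_af_a$. Its trace is $\sum_vx_vQ(v,v)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The \emph{overlap operator} $H=M^*M$ has kernel
\[
H(a,b)=\sum_{\ell:\,a,b\in N_\ell}\omega_\ell .
\]
It satisfies $\tr H\le1$ and $\sum_bx_bH(a,b)\le2s_a$.

\begin{proof}
Since $k\le m$, we may assume that $\Delta$ is less than a small absolute constant. Put
\[
q=2+\ln(1/\Delta),\qquad q'=q/(q-1),\qquad \delta=q\Delta .
\]
It suffices to prove $\delta=\Omega(\sqrt{k/m})$.

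\medskip
\emph{Step 1: the optimality conditions.} For each $A$, fix a maximizer $\sigma$ of \eqref{qp} and let $\eta=12M\sigma$. The gradient of the objective at $\sigma$ is $M^*(\xi-\eta)$. By the Karush--Kuhn--Tucker conditions there are a scalar $\nu$ and a vector $h$, both depending on $A$, such that
\begin{equation}\label{identity}
M^*\xi=M^*\eta+\nu\one+h
\end{equation}
and $\sigma_v=\frac14\operatorname{sign}h_v$ whenever $h_v\ne0$. Taking the inner product with $\sigma$ gives $\Lambda=\frac1{24}\|\eta\|^2+\frac14\|h\|_1$. Hence
\begin{equation}\label{small}
\E\|\eta\|^2\le24\Delta,\qquad \E\|h\|_1\le4\Delta .
\end{equation}

For every $A$ we have $|\xi_\ell-\eta_\ell|\le9$ and $\|h\|_1\le e$. So \eqref{identity} and \eqref{basic} give $|\nu|\le12/k$ and $|h_v|\le b_v:=12(s_v+1/k)$, where $\sum_vx_vb_v\le24$. By H\"older's inequality,
\begin{equation}\label{holder}
\sum_vx_v\|h_v\|_{L^{q'}}\le\sum_vx_v\,b_v^{1/q}\,(\E|h_v|)^{1/q'}\le24^{1/q}(4\Delta)^{1-1/q}=O(\Delta).
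\end{equation}

Now take the expectation of \eqref{identity}, whose left side becomes $s$, and pair it with the indicator of a set $Z\subseteq V$. Since $\|M\one_Z\|\le1$, we obtain
\begin{equation}\label{spread}
\sum_{v\in Z}x_vs_v\le\frac{12\,x(Z)}{k}+O(\sqrt\Delta)\qquad\text{for every }Z\subseteq V.
\end{equation}

\medskip
\emph{Step 2: the linear part.} We claim that
\begin{equation}\label{sdp}
\tr(HQ)=O(\delta)\quad\text{whenever }0\preceq Q\preceq \mathrm{Id}\text{ and }Q(v,v)\le1\text{ for all }v.
\end{equation}
For $\phi\in L^2(x)$ let $X(\phi)=\sum_a\phi_a(x_a/2-n_a)$. Since the $n_a$ are independent,
\[
\E[X(\phi)X(\psi)]=\tfrac12\langle\phi,\psi\rangle,\qquad \E[\xi\,X(\phi)]=\tfrac12M\phi .
\]
If $\|\phi\|_\infty\le1$ and $\|\phi\|\le1$, the Poisson moment generating function gives $\E e^{\pm X(\phi)}\le e^{1/2}$, and so $\|X(\phi)\|_{L^q}=O(q)$.

Fix $Q$ as in \eqref{sdp} and write $\kappa=\tr(HQ)$. Its kernel is a positive semidefinite matrix and $Q^2\preceq Q$. Hence $|Q(v,a)|\le1$, $\|Q(v,\cdot)\|^2\le Q(v,v)\le1$ and $\|MQ\|_{\HS}^2\le\kappa$. Define
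\[
\tau_v=X(Q(v,\cdot)),\qquad \bar\tau=\tfrac1k\langle\tau,\one\rangle=\tfrac1kX(Q\one).
\]
As $\bar\tau$ is an average of the $\tau_v$, we have $\|\tau_v-\bar\tau\|_{L^q}=O(q)$. The two formulas for $X$ give
\begin{gather*}
\E\langle\xi,M\tau\rangle=\frac\kappa2,\qquad
\E\|M\tau\|^2=\frac12\|MQ\|_{\HS}^2\le\frac\kappa2,\qquad
\E\bar\tau^2\le\frac1{2k},\\
\E\big[\bar\tau\langle\xi,M\one\rangle\big]=\frac1{2k}\langle MQ\one,M\one\rangle\le\frac12\sqrt{\kappa/k}.
\end{gather*}
Pair \eqref{identity} with $\tau-\bar\tau\one$, which is orthogonal to $\one$, and take expectations. We bound the $\eta$ term by Cauchy--Schwarz and \eqref{small}, and the $h$ term by H\"older and \eqref{holder}. This yields
\[
\frac\kappa2-\frac12\sqrt{\kappa/k}\ \le\ \sqrt{24\Delta}\,\Big(\sqrt{\kappa/2}+\sqrt{1/(2k)}\Big)+O(q\Delta).
\]
Since $1/k\le\Delta\le\delta$, we get $\kappa=O(\sqrt{\kappa\delta}+\delta)$, which proves \eqref{sdp}.

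\medskip
\emph{Step 3: the spectrum of the overlaps.} Maximize $\tr(HQ)$ over the operators in \eqref{sdp}, and dualize the constraints $Q(v,v)\le1$, which are strictly feasible. The maximum equals
\[
\min_{D\ge0}\ \Big(\sum_vx_vD_v+\tr(H-D)_+\Big),
\]
where $D$ acts by multiplication and $(\cdot)_+$ is the positive part. So there are $D\ge0$ and $Y\succeq0$ with $H\preceq D+Y$ and $\sum_vx_vD_v+\tr Y=O(\delta)$.

Let $K_2\ge1$ be a constant to be chosen in Step 5. Implied constants do not depend on it unless we write $O_{K_2}$. Put
\[
\lambda=K_2\delta/k,\qquad V_0=\{v:\ D_v\le\lambda,\ s_v\le K_2/k\}.
\]
By Markov's inequality, $x(V\setminus V_0)=O(k/K_2)$.

For $S\subseteq V_0$, let $M_S$ be the restriction of $M$ to vectors supported on $S$, and let $H_S=M_S^*M_S$. Let $P$ project onto the eigenvectors of $H_S$ with eigenvalue greater than $2\lambda$. Then
\[
\tr(H_SP)\le\lambda\operatorname{rank}P+\tr Y\le\tfrac12\tr(H_SP)+\tr Y .
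\]
Thus, for every $S\subseteq V_0$,
\begin{equation}\label{spectrum}
\text{the eigenvalues of $H_S$ that exceed $2\lambda$ have sum }O(\delta).
\end{equation}

The row sums of the kernel give $\|H_{V_0}\|\le2K_2/k$. Together with \eqref{spectrum} and $\tr H\le1$, this shows
\[
\sum_{a,b\in V_0}x_ax_bH(a,b)^2=\tr H_{V_0}^2\le2\lambda+O(K_2\delta/k)=O(\lambda).
\]
Call a pair of columns $(a,b)$, possibly with $a=b$, \emph{light} if $H(a,b)\le K_2\lambda$, and \emph{heavy} otherwise. We treat the heavy pairs inside $V_0$ by the last display and the remaining pairs by \eqref{spread}:
\begin{equation}\label{heavy}
\sum_{(a,b)\text{ heavy}}x_ax_bH(a,b)\le\frac{O(\lambda)}{K_2\lambda}+4\sum_{a\notin V_0}x_as_a=O\big(1/K_2+\sqrt\Delta\big).
\end{equation}

\medskip
\emph{Step 4: the quadratic part.} Generate $A$ in two stages. First draw a multiset $U$ with independent Poisson multiplicities of means $x_v$, and treat copies of a column as distinct points. Then give each point $a\in U$ an independent uniform sign $\varsigma_a$, and let $A$ consist of the points with sign $-1$. Given $U$,
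\[
\xi_\ell=e^{y_\ell/2}\prod_{a\in U\cap N_\ell}\frac{1+\varsigma_a}2 .
\]
For a pair $p=\{a,b\}$ of distinct points of $U$ and a function $f$ of $A$, let $\hat f(p)=\E[f\varsigma_a\varsigma_b\mid U]$. Then
\begin{equation}\label{fourier}
\hat\xi_\ell(p)=\begin{cases}e^{y_\ell/2}\,2^{-|U\cap N_\ell|}&\text{if both points of $p$ lie in }N_\ell,\\0&\text{otherwise.}\end{cases}
\end{equation}

Let $g_v=(\sum_p\hat h_v(p)^2)^{1/2}$. Pair $h_v$ with its own degree two part, and apply H\"older's inequality and hypercontractivity given $U$. This gives $g_v\le(q-1)\,\E[\,|h_v|^{q'}\mid U]^{1/q'}$. By Jensen's inequality and \eqref{holder}, $\E\sum_vx_vg_v=O(\delta)$. Define the random set
\[
S=\{v\in V_0:\ g_v\le\lambda\}.
\]
Then $\E x(V\setminus S)=O(k/K_2)$, and \eqref{spread} gives
\begin{equation}\label{outside}
\E\sum_{v\notin S}x_vs_v=O\big(1/K_2+\sqrt\Delta\big).
\end{equation}

Fix $U$, and let $\mathcal P$ be the set of pairs of distinct points of $U$ whose columns form a light pair. Let $\Xi$, $\Theta$ and $R$ be the linear maps on Euclidean $\mathbb{R}^{\mathcal P}$ that send the basis vector $p$ to $\hat\xi(p)$, $\hat\eta(p)$ and $\hat h(p)|_S$, respectively. Let $T=M_S^*\Xi$. Taking coefficients in \eqref{identity} gives
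\begin{equation}\label{second}
T=M_S^*\Theta+\one_S\,\hat\nu^{\top}+R .
\end{equation}
By Bessel's inequality $\E\|\Theta\|_{\HS}^2\le24\Delta$, and by the definition of $S$ we have $\|R\|_{\HS}^2\le k\lambda^2$.

By \eqref{fourier}, $\sum_p\hat\xi_\ell(p)\le e$ for every $\ell$, and $\sum_\ell\omega_\ell\hat\xi_\ell(p)\le eK_2\lambda$ for every $p\in\mathcal P$. So Cauchy--Schwarz gives
\[
\|\Xi f\|^2\le\sum_\ell\omega_\ell\Big(\sum_{p\in\mathcal P}\hat\xi_\ell(p)\Big)\Big(\sum_{p\in\mathcal P}\hat\xi_\ell(p)f_p^2\Big)\le e^2K_2\lambda\,\|f\|^2 .
\]

Let $\Pi$ project onto the span of $\one_S$ and the eigenvectors of $H_S$ with eigenvalue greater than $2\lambda$. Then $\|M_S(\mathrm{Id}-\Pi)\|^2\le2\lambda$. This span adds at most one direction orthogonal to those eigenvectors, so \eqref{spectrum} gives $\|M_S\Pi\|_{\HS}^2\le O(\delta)+2\lambda$. We bound $\Pi T$ from the definition of $T$, and $(\mathrm{Id}-\Pi)T$ from \eqref{second}:
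\[
\|T\|_{\HS}\le\|M_S\Pi\|_{\HS}\,\|\Xi\|+\sqrt{2\lambda}\,\|\Theta\|_{\HS}+\|R\|_{\HS}.
\]
Square this, take expectations, and substitute $\lambda=K_2\delta/k$ to get
\begin{equation}\label{upper}
\E\|T\|_{\HS}^2=O_{K_2}(\delta^2/k).
\end{equation}

\medskip
\emph{Step 5: counting rows.} For each row $i$ that has a central layer, let $W_i$ be the sum of $\omega_\ell$ over its central layers. The sets $N_\ell$ of these layers are nested. Let $N_i^-$ be the smallest and $N_i^+$ the largest. By hypothesis $\sum_iW_i\ge e^{-2}/2$. Call row $i$ \emph{good} if
\begin{enumerate}
\item[(i)] $U$ has exactly two points in $N_i^+$, and both lie in $N_i^-$;
\item[(ii)] these two points form a pair $p_i\in\mathcal P$;
\item[(iii)] $x(N_i^-\setminus S)\le1/4$.
\end{enumerate}
Condition (i) has probability $\frac12x(N_i^-)^2e^{-x(N_i^+)}\ge e^{-2}/8$. The probability that (i) holds and (ii) fails is at most the sum of $x_ax_b$ over the heavy pairs in $N_i^-$. Multiplied by $W_i$ and summed over $i$, this is at most the left side of \eqref{heavy}. The probability that (iii) fails is at most $4\E x(N_i^-\setminus S)$. Multiplied by $W_i$ and summed over $i$, this is at most four times the left side of \eqref{outside}. Therefore
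\[
\E\sum_{i\text{ good}}W_i\ \ge\ \frac{e^{-4}}{16}-O\big(1/K_2+\sqrt\Delta\big)\ \ge\ \frac{e^{-4}}{32},
\]
once $K_2$ is a large enough constant and $\Delta$ is small enough.

The entries of $T$ are $T(v,p)=\sum_{\ell:\,v\in N_\ell}\omega_\ell\hat\xi_\ell(p)$, and every term in this sum is nonnegative. By \eqref{fourier}, the layers of a good row $i$ contribute at least $W_i/4$ to $T(v,p_i)$ for each $v\in N_i^-\cap S$. Also $x(N_i^-\cap S)\ge1/4$. The square of a sum of nonnegative numbers is at least the sum of their squares, so
\[
\|T\|_{\HS}^2=\sum_{v\in S}x_v\sum_{p\in\mathcal P}T(v,p)^2\ \ge\ \frac1{64}\sum_{i\text{ good}}W_i^2\ \ge\ \frac1{64m}\Big(\sum_{i\text{ good}}W_i\Big)^2 .
\]
By Jensen's inequality, $\E\|T\|_{\HS}^2=\Omega(1/m)$. Comparing with \eqref{upper} gives $\delta=\Omega(\sqrt{k/m})$.
\end{proof}

\subsection{Proof of Proposition \ref{limits}}

\begin{proof}[Proof of part (a)]
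Let $d=\lfloor n/(8k)\rfloor$. Give each row $d$ private columns of benefit $1$, ranked first. Split the rows into $k$ groups of four. From the remaining columns, of which there are at least $n/2$, choose $k$ distinct \emph{hidden} columns at random, one per group. A hidden column has benefit $1$ and rank $d+1$ in the rows of its group. All other benefits are zero and are listed in index order. Then $\OPT=4k$.

An algorithm that reads at most $kd/10$ entries passes depth $d$ in at most $k/10$ groups. Given what it has read, each column that it outputs is the hidden column of some other group with probability at most $k/(n/2-k)\le1/49$. Its expected value is at most $k+3(k/10+k/49)<1.4k$. By Markov's inequality, it reaches $(1-1/e)\OPT>2.5k$ with probability less than $2/3$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $d=\lceil4\sqrt{m/k}\rceil$ and $n=kd$. Let each row be the indicator of an independent uniform $d$-subset of the columns. The point $x_v=1/d$ shows $\LP=m$. A fixed $k$-set misses a row with probability at least
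\[
\Big(1-\frac{k}{n-d}\Big)^d\ge\frac1e-O\Big(\frac1d+\frac1k\Big).
\]
There are at most $(ed)^k$ such sets. By Hoeffding's inequality and a union bound, for some choice of the rows no $k$-set exceeds its expected value by more than $O(\sqrt{mk\log(ed)})$.
\end{proof}

\subsection{Proof of Theorem \ref{exact}}

The function $F^{(t)}$ is obtained from $F$ by replacing each set $N_{ir}$ with its \emph{truncation} $N_{i,\min\{r,t\}}$. We use pipage rounding \cite{as} in the following form: for a weighted coverage function and $z\in[0,1]^V$ with total $k$, some $k$-set has value at least the expected value of the set that contains each $v$ independently with probability $z_v$.

\begin{proof}
Write $\varepsilon=\varepsilon^*$ and $b=k/(n-k)$. The solution exists and is unique because $(1-\varepsilon b)^t$ decreases in $\varepsilon$, equals $1$ at $0$, and is at most $1-k/n$ at $1-k/n$.

Let $O$ be an optimal $k$-set. Put $z_v=1-\varepsilon$ on $O$ and $z_v=\varepsilon b$ elsewhere, so that $z$ has total $k$. Consider a layer met by $O$. If its truncation meets $O$, the random set meets the truncation with probability at least $1-\varepsilon$. Otherwise the truncation consists of $t$ columns outside $O$, and it is met with probability $1-(1-\varepsilon b)^t=1-\varepsilon$. Pipage rounding gives $F^{(t)}(O_t)\ge(1-\varepsilon)\OPT$.

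For the matching instance we use, as in \cite{lwd}, a modular part together with a column that sparsification hides. Let $a=tb(1-\varepsilon b)^{t-1}$. Take $k-1$ private columns, $n-k$ decoy columns and one hidden column. Each private column has benefit $a/k$ for a row of its own. For each $t$-subset of the decoys, add a row with benefit $1/\binom{n-k}{t}$ on that subset and $1-1/n$ times as much on the hidden column. The private and hidden columns show $\OPT\ge a+1-o(1)$.

The hidden column is zero after sparsification. It is not in $O_t$, since exchanging it for a missing private column, or for a decoy if none is missing, would increase $F^{(t)}$. If $O_t$ has $yk$ decoys, then
\[
F(O_t)\le a(1-y)+1-(1-yb)^t+o(1).
\]
Apart from the $o(1)$ term, the right side is concave in $y\in[0,1/b]$ and has derivative zero at $y=\varepsilon$. Its value there is $(1-\varepsilon)(a+1)$.
\end{proof}

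\subsection{Proof of Proposition \ref{greedy}}

\begin{proof}[Proof of the guarantee]
Let $A$ be the current set and $g$ the largest marginal gain for $F^{(t)}$. The difference $\OPT-F^{(t)}(A)$ is at most the weight of the layers that an optimal set $O$ meets and whose truncations $A$ misses. Summing marginal gains over $O$ shows that those of rank at most $t$ have weight at most $kg$. Summing marginal gains over $V$ shows that those of larger rank have weight at most $ng/t\le kg/\beta$. So each step closes at least a $\frac{\beta}{(1+\beta)k}$ fraction of the difference, and after $k$ steps it is at most $e^{-\beta/(1+\beta)}\OPT$.
\end{proof}

\begin{proof}[Proof of hardness]
Feige \cite{feige} proves that, for every $\delta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\delta$ fraction. We may assume that $k$ exceeds any given constant and that there is a fractional cover of total weight $k$, since the other cases can be decided in polynomial time. In a no-instance, any $j\le k$ sets then leave at least an $e^{-j/k}-e\delta$ fraction uncovered. If they left less, adding $k-j$ sets sampled from the fractional cover would leave less than $1/e-\delta$ in expectation.

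Let the system have $n_0$ sets. Let $D$ be a large integer constant, $d=\lceil\beta(D+1)\rceil$ and $b=n_0+k+1$. The columns are the $n_0$ sets, $k+1$ spare columns, and $Dk$ blocks of $b$ decoys each. Then $\beta n/k\le db$. There are two kinds of rows.
\begin{itemize}
\item Each element is a row with a common benefit on the sets that contain it. These rows have total weight $\beta/(1+\beta)$.
\item Each choice of $d$ blocks is a row with a common benefit on those blocks and, ranked after them, on one spare column $v^*$. These rows have total weight $1/(1+\beta)$, and all use the same $v^*$.
\end{itemize}
The instance has polynomial size. What the algorithm reads does not depend on $v^*$, so we choose $v^*$ outside its output $A$.

In a yes-instance, $v^*$ and the best $k-1$ sets show $\OPT\ge1-1/k$. In a no-instance, suppose $A$ contains $j$ sets. The fraction of rows of the second kind that it misses is at least $(1-\frac{k-j}{Dk-d})^d\ge e^{-\beta(1-j/k)}-\delta$, for large $D$ and $k$. By concavity of $1-e^{-y}$,
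\[
F(A)\le\frac{\beta}{1+\beta}\big(1-e^{-j/k}\big)+\frac1{1+\beta}\big(1-e^{-\beta(1-j/k)}\big)+3\delta\le1-e^{-\beta/(1+\beta)}+3\delta .
\]
So for small enough $\delta$, computing $F(A)$ for an algorithm with a larger constant ratio would distinguish the two cases.
\end{proof}

\end{document}
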